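\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\hT}{\widehat{\mathcal{T}}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\hK}{\widehat{\mathsf{K}}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Pos}{\mathit{Pos}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\BELAS}{\textbf{BELAS}}
\newcommand{\DELAS}{\textbf{DELAS}}
\newcommand{\DELAP}{\textbf{DELAP}}
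\newcommand{\GDELAP}{\textbf{GDELAP}}
\newcommand{\ax}[1]{\texttt{#1}}
\renewcommand{\phi}{\varphi}

\title{\textit{De Re} Updates with Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cohen, Tang and Wang axiomatized the epistemic logic with assignment operators and finite event models by reducing it to its static part. We extend their result to event models whose events carry tuples of objects, so that an agent may be uncertain among infinitely many events. We give strongly complete axiomatizations over arbitrary and over epistemic constant domain models, although no reduction exists in general. Reduction axioms do exist for \emph{guarded} event models, in which each parameter of an alternative event is either copied or read off a name. Our main theorem is a converse over arbitrary Kripke models. Take any first-order definable update that makes copies of worlds indexed by tuples of objects, respects perfect recall, and changes facts only by giving names the values of other names. Its modalities can all be eliminated if and only if it is equivalent to a multi-pointed guarded event model. We also show that finite event models cannot capture the private announcement of a value before an onlooker, and that every additional parameter gives new updates.
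\end{abstract}

\section{Introduction}

Dynamic epistemic logic describes an informational event by an event model and computes its effect by a product \cite{BMS,DELbook}. When the event model is finite, reduction axioms translate statements about the updated model into statements about the original one. Completeness then follows from the completeness of the static logic.

Cohen, Tang and Wang \cite{CTW} brought this method to \textit{de re} information. Their static language \BELAS{} has the assignment operator of \cite{WS}, so that $[x:=a]\K_i\,x\approx a$ expresses knowing the value of the non-rigid name $a$. An assignment placed before an ordinary update makes that update \textit{de re}. This covers, in particular, the public announcements of values of \cite{Baltag16,EGW}. Their main result is that the logic \DELAS{} of finite event models reduces to \BELAS, and is thereby completely axiomatized.

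\subsection{Uncertainty about what was communicated}

Suppose agent 1 is told a password while agent 2 watches without hearing it. Agent 2 must consider one event for each possible password. An assignment in front of the update stores only the actual one. For this kind of example, the authors of \cite{CTW} suspect in their final section that finite event models are insufficient. \textbf{Can their completeness theorem be extended to such events?}

It can. We let an event be of the form $e(\vec d)$, where $e$ comes from a finite set and $\vec d$ is a tuple of objects. Accessibility between events is specified by equalities between their parameters. The description is finite, and the update is the usual product with the possibly infinite set of all instances. The format is borrowed from register automata and orbit-finite sets \cite{KF,BKL}.

The closest frameworks keep the set of events finite. The action schemas of Occhipinti Liberman, Achen and Rendsvig \cite{LAR} have parameters, but these are instantiated before the update. Baltag and Smets \cite{BS25,BS26} axiomatize data-exchange events, in which agents may read entire databases, publicly or secretly. Their logic has distributed knowledge and complex terms, which ours lacks. On the other hand, each of these updates multiplies the number of worlds by at most a constant. We show that some natural \textit{de re} events cannot be simulated by any such update.

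\subsection{The limit of the reduction method}

Parameters can bring quantification over objects into the language, and then reduction to \BELAS{} fails. It succeeds if every parameter of an alternative event is a parameter of the current event or the value of a name. We call such event models \emph{guarded}; they correspond to register automata without guessing. \textbf{Is there a still larger class of updates to which the reduction extends?}

Over arbitrary Kripke models, there is none among the \emph{first-order updates} of Definition \ref{def.fo}. These may use any first-order formulas, with quantifiers over all worlds and objects, to decide which copies of worlds and of arrows survive. The result is in the spirit of van Benthem's theorem on operations safe for bisimulation \cite{vB98}, and of Colcombet and L\"oding's description of bisimilarity-preserving transductions by tree transducers \cite{CL}. The additional difficulty here is that an update may guess objects that no name has yet denoted. We have to show that such guesses can be dispensed with.

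Throughout, models have constant domains and there are finitely many agents. Our results are as follows.
\begin{itemize}
\item The logic of all parameterized event models has strongly complete axiomatizations over arbitrary and over epistemic models (Theorem \ref{thm.comp}). With two agents it does not reduce to \BELAS{} (Proposition \ref{prop.nored}).
\item Its guarded fragment contains \DELAS, reduces to \BELAS, and is axiomatized by reduction axioms over both classes of models (Theorem \ref{thm.red}).
\item Over arbitrary models, the modalities of a first-order update can all be eliminated exactly when it is equivalent to a multi-pointed guarded event model (Theorem \ref{thm.main}).
\item With two agents, guarded event models capture more updates than finite ones, and the number of parameters gives a strict hierarchy. Both facts hold already over finite epistemic models (Propositions \ref{prop.priv} and \ref{prop.hier}).
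\end{itemize}

\paragraph{Structure of the paper} Section \ref{sec.static} recalls the static logic. Section \ref{sec.par} introduces parameters and gives the axiomatizations. Section \ref{sec.main} proves the converse to the reduction theorem, and Section \ref{sec.sep} proves the separations. Section \ref{sec.fut} lists open questions.

\section{Epistemic logic with assignments}\label{sec.static}

This section recalls what we need from \cite{CTW}.

\subsection{Language and semantics}

Fix a finite set of agents, countably infinite sets of variables and of names, and countably infinitely many predicate symbols of each arity, including $0$.

\begin{definition}[Language of \BELAS]
A term $t$ is a variable $x$ or a name $a$. Formulas are given by
\[\phi::=t\approx t\mid P\vec t\mid\neg\phi\mid(\phi\land\phi)\mid\K_i\phi\mid[x:=t]\phi .\]
\end{definition}

The operator $[x:=t]$ binds $x$ in $\phi$. The duals are $\hK_i$ and $\langle x:=t\rangle$, and $\phi\to\psi$ stands for $\neg(\phi\land\neg\psi)$. We write $\vec t\approx\vec t\,'$ for the conjunction of the componentwise equations and $[\vec y:=\vec t\,]$ for a sequence of assignments. A formula is \emph{ground} if it contains no variables at all.

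\begin{definition}[Models and truth]
A model $\M$ has a set $W$ of worlds, a non-empty set $D$ of objects, and a relation $R_i$ on $W$ for each agent. At each world $w$ it gives each name $a$ a value $a^w\in D$ and each predicate symbol $P$ an extension $P^w$ over $D$. It is \emph{epistemic} if each $R_i$ is an equivalence relation. For an assignment $\sigma$ of objects to variables, put $\sigma_w(x)=\sigma(x)$ and $\sigma_w(a)=a^w$. Atoms and connectives are interpreted as usual, and
\[
\begin{array}{lcl}
\M,w,\sigma\vDash\K_i\phi&\iff&\M,v,\sigma\vDash\phi\text{ whenever }wR_iv,\\
\M,w,\sigma\vDash[x:=t]\phi&\iff&\M,w,\sigma[x\mapsto\sigma_w(t)]\vDash\phi.
\end{array}
\]
\end{definition}

\subsection{Axiomatization}

The system \textsf{SBELAS} has all tautologies, the distribution axioms for $\K_i$ and $[x:=t]$, reflexivity, symmetry and transitivity of $\approx$, and
\[
\begin{array}{ll}
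\vec t\approx\vec t\,'\to(P\vec t\lra P\vec t\,'),&t\approx t'\to([x:=t]\phi\lra[x:=t']\phi),\\
x\approx y\to\K_i\,x\approx y,&x\not\approx y\to\K_i\,x\not\approx y,\\
\langle x:=t\rangle\phi\to[x:=t]\phi,&\langle x:=t\rangle\top,\\
{[x:=t]}\,x\approx t,&\phi[y/x]\to[x:=y]\phi\quad(y\text{ is not captured}).
\end{array}
\]
Its rules are modus ponens, necessitation for $\K_i$, and the passage from $\phi\to\psi$ to $\phi\to[x:=t]\psi$ when $x$ is not free in $\phi$. For any system, the suffix \textsf{5} indicates that the S5 axioms for each $\K_i$ are added. As usual, $\Gamma\vdash\phi$ means that $\gamma\to\phi$ is a theorem for some finite conjunction $\gamma$ of members of $\Gamma$. The last axiom, applied to $\phi$ and to $\neg\phi$, yields with the other assignment axioms
\begin{equation}\label{eq.sub}
\vdash y\approx t\to([x:=t]\phi\lra\phi[y/x])\qquad(y\text{ not in }\phi).
\end{equation}

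\begin{theorem}[{\cite[Theorems 6 and 9]{CTW}, following \cite{WS}}]\label{thm.static}
\textsf{SBELAS} is sound and strongly complete over arbitrary models, and so is \textsf{SBELAS5} over epistemic models.
\end{theorem}

We use this completeness result only for the last assertion of Theorem \ref{thm.red}.

\section{Adding parameters}\label{sec.par}

\subsection{Language and semantics}

\begin{definition}[Parameterized event model]
An event model $\E$ with $k\ge0$ parameters consists of a finite non-empty set $E$ of \emph{event types} and the following data, for all $e,f\in E$ and all agents $i$. Here $\vec u,\vec u'$ are disjoint $k$-tuples of distinct variables.
\begin{itemize}
\item A formula $\Pre_e(\vec u)$ with free variables among $\vec u$.
\item A Boolean combination $\theta^i_{ef}(\vec u,\vec u')$ of equations between these variables, possibly $\top$ or $\bot$.
\item A map $\Pos_e$ from names to names that moves only finitely many. We extend it to terms and atoms by leaving variables fixed.
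\end{itemize}
We call $\E$ \emph{epistemic} if, for each $i$ and each set $D$, the formulas $\theta^i_{ef}$ define an equivalence relation on $E\times D^k$.
\end{definition}

\begin{definition}[Update product]
The model $\M\otimes\E$ has the objects of $\M$. Its worlds are the triples $(w,e,\vec d)\in W\times E\times D^k$ such that $\Pre_e$ holds of $\vec d$ at $w$. We say that such a triple lies \emph{over} $w$. Further,
\[(w,e,\vec d)\,R_i\,(v,f,\vec d')\iff wR_iv\text{ and }\theta^i_{ef}(\vec d,\vec d').\]
At $(w,e,\vec d)$, the extension of $P$ is $P^w$ and the value of $a$ is $\Pos_e(a)^w$.
\end{definition}

\begin{definition}[Language and semantics of \DELAP]
Extend \BELAS{} by formulas $[\E,e(\vec x)]\phi$, where $\vec x$ is a $k$-tuple of variables and the preconditions of $\E$ are previously constructed formulas. Such a formula holds at $\M,w,\sigma$ iff, in case $s=(w,e,\sigma(\vec x))$ is a world of $\M\otimes\E$, we have $\M\otimes\E,s,\sigma\vDash\phi$.
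\end{definition}

The occurrences of $\vec x$ are free. Variables inside $\E$ are local to it: substitution leaves them alone, and they do not count as occurring in the formula. We write $\Pre_e(\vec x)$ for the result of substituting $\vec x$ for $\vec u$, with bound variables renamed to avoid capture.

A finite event model of \cite{CTW}, with or without factual change, is a special case. Take the free variables of its preconditions as parameters. Let $\theta^i_{ef}$ be $\vec u'\approx\vec u$ if there is an $i$-arrow from $e$ to $f$, and $\bot$ otherwise.

In the examples, every $\Pos_e$ is the identity, and any further agents are treated like agent 2. Both event models are epistemic.

\begin{example}[Private announcement before an onlooker]\label{ex.P}
The model $\mathcal P$ has one type and one parameter, with precondition $u\approx a$. The formula $\theta^1$ is $u'\approx u$, and $\theta^2$ is $\top$. Agent 1 learns the value of $a$, and agent 2 learns only that this has happened.
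\end{example}

\begin{example}[A possible decoy]\label{ex.D}
Agent 1 finds a list of $k$ numbers. Either it contains the passwords $\vec a=a_1\dots a_k$, or it is a false list planted by agent 2. Agent 2 knows which is the case, and knows the list if it is planted. The model $\mathcal D_k$ has types $e,f$ with preconditions $\vec u\approx\vec a$ and $\neg(\vec u\approx\vec a)$. All four formulas for agent 1, and also $\theta^2_{ff}$, are $\vec u'\approx\vec u$. Finally, $\theta^2_{ee}=\top$ and $\theta^2_{ef}=\theta^2_{fe}=\bot$.
\end{example}

\begin{definition}[Composition]
If $\E$ and $\F$ have parameters $\vec u$ and $\vec v$, then $\E\circ\F$ has parameters $\vec u\vec v$, and its types are pairs of types. Its accessibility formulas are the conjunctions of those of $\E$ and $\F$, and
\[\Pre_{(e,f)}=\Pre_e(\vec u)\land[\E,e(\vec u)]\Pre_f(\vec v),\qquad\Pos_{(e,f)}=\Pos_e\circ\Pos_f.\]
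\end{definition}

Regrouping coordinates gives an isomorphism from $(\M\otimes\E)\otimes\F$ to $\M\otimes(\E\circ\F)$.

\begin{proposition}\label{prop.nored}
With two agents, \DELAP{} is more expressive than \BELAS, even for epistemic models and epistemic event models.
\end{proposition}
\begin{proof}
Let $\E$ be $\mathcal P$ with its precondition replaced by $Pu$. Take worlds $w,v$, universal relations and objects $0,1$. Let every name and variable denote $0$, let a nullary $q$ hold only at $w$, and put $P^v=\{0\}$. No \BELAS{} formula distinguishes $P^w=\{0\}$ from $P^w=\{0,1\}$, since no term ever denotes $1$. But $[\E,e(x)]\hK_2\K_1q$ is false in the first case. It is true in the second, with witness $(w,e,1)$.
\end{proof}

\subsection{Axiomatization}

Write $\alpha$ for $\E,e(\vec x)$ and $\Pre_\alpha$ for $\Pre_e(\vec x)$. Given $\alpha$, $i$ and $\phi$, put
\[B_f(\vec y):=\theta^i_{ef}(\vec x,\vec y)\to[\E,f(\vec y)]\phi,\qquad A(\vec y):=\Pre_\alpha\to\K_i\bigwedge_{f\in E}B_f(\vec y).\]
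We need rules that act under modalities, a device from Thomason \cite{Thomason} and Goldblatt \cite{Goldblatt}. A \emph{necessity form} is given by $\xi::=\sharp\mid(\psi\to\xi)\mid\K_i\xi$, and $\xi(\phi)$ results from replacing $\sharp$ by $\phi$.

The system \textsf{SDELAP} consists of the schemas and rules of \textsf{SBELAS}, taken over \DELAP, and the following.
\begin{center}
\begin{tabular}{ll}
\hline
Axiom schemas&\\
\hline
\ax{UATOM}&$[\alpha]p\lra(\Pre_\alpha\to\Pos_e(p))$\quad($p$ atomic)\\
\ax{UNEG}&$[\alpha]\neg\phi\lra(\Pre_\alpha\to\neg[\alpha]\phi)$\\
\ax{UCON}&$[\alpha](\phi\land\psi)\lra([\alpha]\phi\land[\alpha]\psi)$\\
\ax{UCOM}&$[\alpha][\F,f(\vec y)]\phi\lra[\E\circ\F,(e,f)(\vec x\vec y)]\phi$\\
\ax{UASSI}&$[\alpha][y:=t]\phi\lra[z:=y][y:=\Pos_e(t)][\E,e(\vec x[z/y])]\phi$\quad($z$ fresh)\\
\ax{NM}&$[\alpha]\K_i\phi\to A(\vec y)$\\
\hline
Rules&\\
\hline
\ax{PR}&from $\xi(A(\vec y))$ infer $\xi([\alpha]\K_i\phi)$\quad($\vec y$ distinct, not in the conclusion)\\
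\ax{NAME}&from $\xi(y\not\approx t)$ infer $\xi(\bot)$\quad($y$ not in $\xi$ or $t$)\\
\hline
\end{tabular}
\end{center}

We use the complexity measure of \cite{DELbook}. Atoms have $c=1$. Each of $\neg$, $\K_i$ and $[x:=t]$ adds $1$, and $c(\phi\land\psi)=1+\max(c(\phi),c(\psi))$. Finally $c([\alpha]\phi)=(4+c(\E))c(\phi)$, where $c(\E)=\max_ec(\Pre_e)$.

\begin{lemma}\label{lem.c}
In the first five axioms, the right side has smaller complexity than the left side. Also, $\Pre_\alpha$ and each $[\E,f(\vec y)]\phi$ have smaller complexity than $[\alpha]\K_i\phi$.
\end{lemma}
\begin{proof}
Put $L=4+c(\E)\ge5$. The five right sides have complexity at most $L-1$, $4+Lc(\phi)$, $1+L\max(c(\phi),c(\psi))$, $(5+Lc(\F))c(\phi)$ and $2+Lc(\phi)$. Each is below the value of the left side. The second assertion follows from $c([\alpha]\K_i\phi)=L+Lc(\phi)$.
\end{proof}

\begin{theorem}\label{thm.comp}
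\textsf{SDELAP} is sound and strongly complete over arbitrary models, and so is \textsf{SDELAP5} over epistemic models.
\end{theorem}
\begin{proof}
\emph{Soundness.} The coincidence and substitution lemmas for variables extend to \DELAP, since $\M\otimes\E$ does not depend on the assignment. So the static schemas and rules remain sound. The first four new axioms follow from the definitions. In \ax{UASSI}, the variable $z$ keeps the event unchanged, and $y$ receives the value that $t$ has after it. By the definition of the product, $[\alpha]\K_i\phi$ holds iff $A(\vec y)$ holds for all values of fresh distinct variables $\vec y$. This gives \ax{NM}.

Suppose that the conclusion of one of the new rules fails. Follow $\xi$ along a path to a world where the formula in place of $\sharp$ fails. For \ax{PR}, give $\vec y$ values that falsify $A(\vec y)$ there. For \ax{NAME}, give $y$ the value of $t$ there. The antecedents in $\xi$ are unaffected, so the premise fails in the same model.

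\emph{Completeness.} A \emph{task} is a pair $(\chi,\Pi)$ of one of the forms
\[\bigl(\xi([\alpha]\K_i\phi),\ \{\xi(A(\vec y)):\vec y\text{ arbitrary}\}\bigr),\qquad\bigl(\xi(\bot),\ \{\xi(y\not\approx t):y\notin Y\}\bigr),\]
where $Y$ is a finite set of variables. There are countably many tasks. Prefixing all formulas of a task by $\gamma\to{}$ or by $\K_i$ gives another task. A \emph{closed theory} is a set that contains all theorems, is closed under modus ponens, and contains $\chi$ whenever it includes $\Pi$, for every task. Hence, if $\Gamma$ is a closed theory, so are
\[\Gamma+\gamma=\{\psi:(\gamma\to\psi)\in\Gamma\}\qquad\text{and}\qquad\Gamma/i=\{\psi:\K_i\psi\in\Gamma\}.\]
Call a closed theory that is maximal consistent a \emph{point}. We need two extension facts. For both, enumerate all formulas and tasks, and decide the formulas one at a time while preserving consistency.

(i) \emph{A consistent set that omits infinitely many variables extends to a point.} At a task $(\chi,\Pi)$, add $\chi$ if it is derivable from the current set. Otherwise add $\neg\beta$, where $\beta\in\Pi$ is formed with fresh distinct variables. This is consistent: from $\vdash\gamma\to\beta$, with $\gamma$ a conjunction from the current set, \ax{PR} or \ax{NAME} would give $\vdash\gamma\to\chi$.

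(ii) \emph{A consistent closed theory extends to a point.} Add formulas by the operation $+$, so that each stage $\Gamma$ is a closed theory. At a task with $\chi\notin\Gamma$, there is $\beta\in\Pi\setminus\Gamma$, and we pass to $\Gamma+\neg\beta$.

Given a set as in (i), extend it to a point $\Delta_0$. Put $\Delta R_i\Delta'$ iff $\Delta/i\subseteq\Delta'$, and take as worlds the points reachable from $\Delta_0$. Under the S5 axioms these are equivalence relations. The objects are the classes $|x|$ of variables under the relation $(x\approx y)\in\Delta_0$. By the two rigidity axioms, every world gives this same relation. For each world $\Delta$ and term $t$, the tasks of the second form give infinitely many $y$ with $(y\approx t)\in\Delta$. Put $a^\Delta=|y|$ when $(y\approx a)\in\Delta$, let $P^\Delta=\{|\vec y|:P\vec y\in\Delta\}$, and let $\sigma(x)=|x|$. The equality axioms make this well defined.

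Call a formula \emph{correct} if, under $\sigma$, it is true exactly at the worlds that contain it. Atoms are correct, and correctness is preserved by $\neg$ and $\land$. It is preserved by $\K_i$: if $\K_i\psi\notin\Delta$, apply (ii) to $(\Delta/i)+\neg\psi$. We show by induction on $c$ that every formula is correct. Three cases remain.
\begin{itemize}
\item For $[x:=t]\phi$ at $\Delta$, choose $y$ not in $\phi$ with $(y\approx t)\in\Delta$. Use (\ref{eq.sub}) and the correctness of $\phi[y/x]$.
\item For $[\alpha]\psi$, where $\psi$ does not begin with a knowledge operator, use one of the first five axioms, its validity, and Lemma \ref{lem.c}.
\item For $[\alpha]\K_i\phi$, every $A(\vec y)$ is correct by Lemma \ref{lem.c} and the closure properties above. By \ax{NM} and the tasks of the first form, $[\alpha]\K_i\phi\in\Delta$ iff all $A(\vec y)$ belong to $\Delta$. Since every object is the value of a variable, $[\alpha]\K_i\phi$ is true at $\Delta$ iff all $A(\vec y)$ are.
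\end{itemize}
Thus every consistent set that omits infinitely many variables is satisfiable. Now let $\Gamma$ be any consistent set. Its finite subsets are satisfiable by what we have shown. Rename variables injectively so that infinitely many are omitted. Renaming preserves satisfiability in both directions. The renamed set is therefore consistent by soundness, hence satisfiable, and so is $\Gamma$.
\end{proof}

\subsection{Guarded event models}

\begin{definition}[Guardedness]
An event model is \emph{guarded} if for all $i,e,f$ there is a $k$-tuple $\vec t^{\,i}_{ef}(\vec u)$, each entry of which is a name or one of the variables $\vec u$, such that
\[\theta^i_{ef}(\vec u,\vec u')\land\Pre_f(\vec u')\to\vec u'\approx\vec t^{\,i}_{ef}(\vec u)\]
is valid over all models. The language \GDELAP{} allows only guarded event models, also inside preconditions.
\end{definition}

The event models of \cite{CTW} are guarded, as are $\mathcal P$ and $\mathcal D_k$. Let \textsf{SGDELAP} consist of \textsf{SBELAS} and the first five axioms above, all taken over \GDELAP, together with
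\[\ax{UK}\qquad[\alpha]\K_i\phi\lra\Bigl(\Pre_\alpha\to\K_i\bigwedge_{f\in E}[\vec y:=\vec t^{\,i}_{ef}(\vec x)]B_f(\vec y)\Bigr)\qquad(\vec y\text{ fresh and distinct}).\]

\begin{theorem}\label{thm.red}
Every \GDELAP{} formula is provably equivalent in \textsf{SGDELAP} to a \BELAS{} formula. The system is sound and strongly complete over arbitrary models, and so is \textsf{SGDELAP5} over epistemic models.
\end{theorem}
\begin{proof}
If $(v,f,\vec d')$ is an $i$-successor of $(w,e,\vec d)$, guardedness forces $\vec d'$ to be the value of $\vec t^{\,i}_{ef}(\vec d)$ at $v$. So \ax{UK} is valid.

If $\E$ and $\F$ are guarded, so is $\E\circ\F$. For the passage from $(e,f)$ to $(e',f')$, use $\vec t^{\,i}_{ee'}(\vec u)$ followed by $\Pos_{e'}(\vec t^{\,i}_{ff'}(\vec v))$. The second block is justified by the guardedness of $\F$, applied in $\M\otimes\E$. Thus \ax{UCOM} stays within the language.

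Now use induction on $c$. By Lemma \ref{lem.c}, an axiom makes each $[\alpha]\psi$ equivalent to a formula built by static operators from atoms and formulas of smaller complexity. Static operators preserve provable equivalence, so the first assertion follows. Strong completeness follows by translating premises and conclusion and applying Theorem \ref{thm.static}.
\end{proof}

\section{Which updates can be eliminated}\label{sec.main}

\subsection{First-order updates}

View a model as a structure with two sorts, worlds and objects. Its first-order language has equality and quantifiers for both sorts, and the relations $R_i(w,w')$, $P(w,\vec u)$ and $a(w,u)$. The last one says that $a^w=u$.

\begin{definition}[First-order update]\label{def.fo}
A \emph{first-order update} $\U$ with $k$ parameters has a finite non-empty set $E$ of types, maps $\Pos_e$ as before, and first-order formulas $\delta_e(w,\vec u)$ and $\gamma^i_{ef}(w,\vec u,w',\vec u')$. The worlds of $\M\otimes\U$ are the triples $(w,e,\vec d)$ with $\M\vDash\delta_e(w,\vec d)$, and
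\[(w,e,\vec d)\,R_i\,(v,f,\vec d')\iff wR_iv\text{ and }\M\vDash\gamma^i_{ef}(w,\vec d,v,\vec d').\]
Objects, predicates, names and the modalities $[\U,e(\vec x)]$ are treated as for event models. We call $\U$ \emph{eliminable} if, for every $e\in E$, every $\vec x$ and every \BELAS{} formula $\phi$, the formula $[\U,e(\vec x)]\phi$ is equivalent over all models to a \BELAS{} formula.
\end{definition}

The condition $wR_iv$ is perfect recall. Every parameterized event model is a first-order update, by the standard translation. Eliminability assumes nothing about how the static equivalent is found.

\begin{theorem}\label{thm.main}
A first-order update $\U$ is eliminable if and only if there are a guarded event model $\G$ with preconditions in \BELAS, a tuple $\vec b$ of names, and sets $G_e$ of types of $\G$, for $e\in E$, such that
\begin{equation}\label{eq.main}
[\U,e(\vec x)]\phi\ \lra\ [\vec y:=\vec b\,]\bigwedge_{g\in G_e}[\G,g(\vec x\vec y)]\phi
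\end{equation}
is valid over all models, for all $e$, all $\vec x$, all \BELAS{} formulas $\phi$ and fresh distinct $\vec y$.
\end{theorem}

The types in $G_e$ will have mutually exclusive preconditions. Sets of designated events play the same role when arrow updates are converted to event models \cite{AUS}.

The ``if'' direction follows from Theorem \ref{thm.red}. For the converse, we run $\U$ for one step on an unravelled model, where its formulas see only a bounded neighborhood. We keep the new parameters that are copied or named. For the others we keep only a finite description, and then unravel again. The key point is that a forgotten parameter occurs in at most one branch, and that finitely many branches can be ignored (Lemma \ref{lem.redundant}).

Fix an eliminable $\U$. Let $\Sigma$ be the finite set of its predicate symbols. Let $\vec a=a_1\dots a_m$, with $m\ge1$, include the names in its formulas, the names moved by some $\Pos_e$, and their images. \emph{Until the final proof of this section, formulas and models have only the names $\vec a$, but all predicate symbols.} The update remains eliminable, since other names in a static equivalent can be replaced by $a_1$.

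\subsection{Bisimulations and unravellings}

The \emph{atoms} of a triple $(\N,w,\vec d)$ are the atomic formulas in $x_1,\dots,x_{|\vec d|}$ that are true at $w$ when $x_j$ denotes $d_j$. Following \cite{WS}, \emph{bisimilarity} is the largest symmetric relation $\sim$ between triples with tuples of equal length such that $(\N,w,\vec d)\sim(\N',w',\vec d')$ implies:
\begin{itemize}
\item the two triples have the same atoms;
\item if $wR_iv$, there is $v'$ with $w'R_iv'$ and $(\N,v,\vec d\,\vec a^w)\sim(\N',v',\vec d'\vec a^{w'})$.
\end{itemize}
This is an equivalence relation. It is preserved under \emph{selection}: we may replace $\vec d$ and $\vec d'$ by corresponding lists of entries of $\vec d\,\vec a^w$ and $\vec d'\vec a^{w'}$. Indeed, the pairs so obtained satisfy both conditions. By induction, using selection for assignments, bisimilar triples satisfy the same \BELAS{} formulas.

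\begin{lemma}[Invariance]\label{lem.inv}
Let $(\N,w,\vec d)\sim(\N',w',\vec d')$ with $|\vec d|=k$. Then $(w,e,\vec d)$ is a world of $\N\otimes\U$ iff $(w',e,\vec d')$ is a world of $\N'\otimes\U$. If so, they satisfy the same ground formulas.
\end{lemma}
\begin{proof}
Take static equivalents of $[\U,e(\vec x)]\bot$ and of $[\U,e(\vec x)]\phi$ for ground $\phi$. Any free variable $y$ outside $\vec x$ is irrelevant to them and can be bound by $[y:=a_1]$. These formulas are invariant under $\sim$.
\end{proof}

We also need finite approximations. Let $\tp_0(\N,w,\vec d)$ be the set of atoms of the triple that use no predicate symbols outside $\Sigma$. Let $\tp_{l+1}(\N,w,\vec d)$ consist of $\tp_0(\N,w,\vec d)$ and, for each $i$, the set
\[S_i=\{\tp_l(\N,v,\vec d\,\vec a^w):wR_iv\}.\]
Bisimilar triples have the same $l$-type, and $\tp_{l+1}$ determines $\tp_l$. For each $l$ and each length of tuples there are finitely many $l$-types. Each type $\tau$ is defined by a \BELAS{} formula $\chi_\tau(\vec x)$. At a successor level, it is the conjunction of the appropriate literals with
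\[[\vec y:=\vec a\,]\bigwedge_i\Bigl(\bigwedge_{\tau'\in S_i}\hK_i\chi_{\tau'}(\vec x\vec y)\land\K_i\bigvee_{\tau'\in S_i}\chi_{\tau'}(\vec x\vec y)\Bigr).\]

\begin{definition}[Unravellings]
Let $\N$ have countably many worlds, and fix $w$ and $\vec d$. A \emph{node} is a sequence $\pi=(i_1,v_1,p_1)\cdots(i_l,v_l,p_l)$ with $wR_{i_1}v_1\cdots R_{i_l}v_l$ and \emph{indices} $p_j\in\mathbb N$. Put $\bar\pi=v_l$, and $\bar\epsilon=w$ for the root $\epsilon$. The $i$-successors of $\pi$ are its children of the form $\pi(i,v,p)$.
\begin{itemize}
\item The \emph{plain unravelling} $\T^0$ has this frame and the objects of $\N$. Names and predicates are interpreted at $\pi$ as at $\bar\pi$.
\item Let $S(\pi)$ consist of the entries of $\vec d$ and the values of the names at $w,v_1,\dots,v_l$. For $c\in S(\pi)$ put $\iota_\pi(c)=(\pi_0,c)$, where $\pi_0$ is the shortest prefix of $\pi$ with $c\in S(\pi_0)$. We say that this pair is \emph{born} at $\pi_0$, and we identify $(\epsilon,c)$ with $c$.

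The \emph{free unravelling} $\T$ has the same frame as $\T^0$. Its objects are all these pairs and countably infinitely many further, \emph{idle}, objects. At $\pi$, the name $a$ denotes $\iota_\pi(a^{\bar\pi})$, and $P$ holds exactly of the tuples $\iota_\pi(\vec c)$ where $\vec c\in P^{\bar\pi}$ has its entries in $S(\pi)$.
\item The \emph{padded unravelling} $\hT$ has the same objects as $\T$. It is the disjoint union, on worlds, of $\T$ and countably infinitely many copies of every model that has these objects and a subset of $\mathbb N$ as its set of worlds.
\end{itemize}
\end{definition}

Each $\iota_\pi$ is injective and is extended by the map of every child. So, for tuples $\vec c$ from $S(\pi)$ and arbitrary tuples $\vec o$ from $\T$,
\begin{equation}\label{eq.unr}
(\T,\pi,\iota_\pi(\vec c))\sim(\T^0,\pi,\vec c)\sim(\N,\bar\pi,\vec c),\qquad(\T,\pi,\vec o)\sim(\hT,\pi,\vec o).
\end{equation}
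The bisimilarities among $\T$, $\T^0$ and $\hT$ relate each node to itself. They therefore persist if a nullary symbol is reinterpreted by the same set of nodes in all three.

An object \emph{occurs} at a world if it is the value of a name there, or an entry of a tuple in the extension of a predicate there. In $\T$, an object born at $\pi$ occurs only in the subtree rooted at $\pi$.

The next fact is standard (cf.\ \cite{Fitting}).

\begin{lemma}\label{lem.fmp}
Every satisfiable \BELAS{} formula, with any names, has a model with finitely many worlds and objects.
\end{lemma}
\begin{proof}
Use types in the names and predicates of the formula. If its modal depth is $l$, its truth depends only on the $l$-type, by the same induction as for $\sim$. Cut the plain unravelling at depth $l$. At each remaining node of depth $j<l$, keep one child for each agent and each $(l-j-1)$-type realized over the values seen so far. Then keep only the values of the free variables and of the names at surviving nodes. The $l$-type of the root is unchanged.
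\end{proof}

Let $q$ bound the quantifier ranks of the formulas of $\U$. Put $\varrho_0=0$ and $\varrho_{j+1}=3\varrho_j+1$, and fix $n=\varrho_q+1$ for the rest of this section. The next lemma adapts the familiar use of disjoint copies in locality arguments \cite{Otto}. Here the copies share their objects, and distances are measured between worlds only.

\begin{lemma}[Locality]\label{lem.loc}
Let $\T_1,\T_2$ be free unravellings. Let $h$ be an isomorphism, for the symbols $\Sigma$, $\vec a$ and $R_i$, between their restrictions to the nodes of depth at most $n$, with all objects retained. Let $\pi$ be a child of the root of $\T_1$, and $\vec c$ a tuple of objects. Then $(\epsilon,\pi,\vec c)$ in $\hT_1$ and $(\epsilon,h\pi,h\vec c)$ in $\hT_2$ satisfy the same formulas of quantifier rank at most $q$ in these symbols.
\end{lemma}
\begin{proof}
We play the Ehrenfeucht--Fra\"iss\'e game, measuring distance in the undirected graph of the $R_i$. With $j$ rounds left, Duplicator maintains an isomorphism $h$ between the $\varrho_j$-neighborhoods of the chosen worlds. It includes a bijection between the full sets of objects and respects all choices made. The hypothesis provides this for $j=q$.

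Suppose $j+1$ rounds are left and, by symmetry, that Spoiler moves in $\hT_1$. If he chooses an object, or a world within distance $2\varrho_j+1$ of a chosen world, Duplicator answers by $h$ and restricts it. Otherwise, the $\varrho_j$-ball around his world neither meets nor is adjacent to the $\varrho_j$-neighborhood of the earlier worlds. This ball is countable. Rename its objects by $h$. The padding of $\hT_2$ contains a copy of the resulting model in which no world has been chosen. Duplicator answers with the center of this copy, which maintains the invariant.
\end{proof}

\subsection{One step of the update}

\begin{definition}[Configurations]
A \emph{configuration} is a tuple $C=(\N,w,e,\vec d,J)$, where $\N$ has countably many worlds, $s(C)=(w,e,\vec d)$ is a world of $\N\otimes\U$, and $J\subseteq\{1,\dots,k\}$. Its \emph{mode} and its \emph{registers} are
\[\mu(C)=(e,J,\tp_n(\N,w,\vec d)),\qquad\vec r(C)=(d_j)_{j\in J}\ \vec a^w.\]
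A successor $v$ of $w$ is \emph{clean} if no $d_j$ with $j\notin J$ occurs at $v$ or at a world reachable from $v$. We call $C$ \emph{faithful} if every ground formula $\hK_i\phi$ true at $s(C)$ has a witness over a clean successor.
\end{definition}

Thus $J$ lists the parameters that we keep. If $J=\{1,\dots,k\}$, then all successors are clean and $C$ is faithful.

\begin{definition}[Steps]
Let $v$ be a clean $i$-successor in $C$, and let $\T$ be the free unravelling of $(\N,w,\vec d)$. An \emph{$i$-step from $C$ through $v$} is an $i$-successor $(\pi,f,\vec d')$ of $(\epsilon,e,\vec d)$ in $\hT\otimes\U$, where $\pi=(i,v,p)$ for some $p$.

Let $J'$ be the set of $j$ such that $d'_j$ is an entry of $\vec r(C)\vec a^\pi$. For $j\in J'$, let $\lambda(j)$ be the first position of $d'_j$ in that tuple. The \emph{result} of the step is $C'=(\T,\pi,f,\vec d',J')$, and its \emph{record} is
\[\bigl(\mu(C),\ i,\ \tp_n(\N,v,\vec r(C)),\ \lambda,\ \mu(C')\bigr).\]
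\end{definition}

By (\ref{eq.unr}) and Lemma \ref{lem.inv}, $C'$ is a configuration, and $s(C')$ satisfies the same ground formulas in $\T\otimes\U$ as in $\hT\otimes\U$. There are only finitely many records. Let $\out_\lambda$ select from a tuple its entries at the positions $\lambda(j)$, for $j\in J'$, followed by its last $m$ entries. Then $\vec r(C')=\out_\lambda(\vec r(C)\vec a^\pi)$.

\begin{lemma}[Transfer]\label{lem.transfer}
Let $(\mu,i,\tau,\lambda,\mu')$ be the record of some step. Let $C$ have mode $\mu$, and let $v$ be a clean $i$-successor with $\tp_n(\N,v,\vec r(C))=\tau$. Then some step from $C$ through $v$ has this record.
\end{lemma}
\begin{proof}
Use the subscript $1$ for the data of the given step. Let $\T$ be the free unravelling for $C$, and put $\pi=(i,v,0)$. We first observe that
\begin{equation}\label{eq.types}
\tp_n(\N_1,v_1,\vec d_1\vec a^{w_1})=\tp_n(\N,v,\vec d\,\vec a^w).
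\end{equation}
The register subtuples both have type $\tau$. The full tuples satisfy the same equations between entries, because the modes agree. By cleanness, the entries $d_j$ with $j\notin J$ occur nowhere from $v$ onwards, and likewise for $v_1$. So every atom involving such an entry is false there, unless it is an equation between entries of the original tuple. Induction on the level of types now gives (\ref{eq.types}).

Restrict $\T$ to its nodes of depth at most $n$ and the descendants of $\pi$ of depth $n+1$, keeping all objects. Restrict $\T_1$ in the same way, using $\pi_1$. We construct an isomorphism $h$ from the second restriction to the first, for the symbols $\Sigma$, $\vec a$ and $R_i$.

For a node $\nu$ of $\T$, let $\vec o(\nu)$ be $\vec d$ followed by the values of $\vec a$ at the proper prefixes of $\nu$. By the $l$-type of $\nu$ we mean $\tp_l(\T,\nu,\vec o(\nu))$, and similarly in $\T_1$. By (\ref{eq.unr}), it does not depend on the indices in $\nu$. Suppose two paired nodes have the same $(l+1)$-type. For each agent and each $l$-type, their sets of children of that kind are both empty or both countably infinite. Pair these children bijectively. Start this process at the roots, which have the same $n$-type, and pair $\pi_1$ with $\pi$. By (\ref{eq.types}), it can be continued for $n$ levels below these two nodes.

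For paired nodes $\nu_1$ and $\nu$, send $\vec o(\nu_1)\vec a^{\nu_1}$ to $\vec o(\nu)\vec a^\nu$ entry by entry. Since the $0$-types agree, this is a bijection between the sets of entries that preserves the names and the predicates of $\Sigma$. It extends the map for the parents, so it matches the objects born at $\nu_1$ with those born at $\nu$. Objects born at different nodes are distinct, so these maps combine to a bijection. No object outside $\vec o(\nu)\vec a^\nu$ occurs at $\nu$, and likewise for $\nu_1$. The objects not yet treated form countably infinite sets on both sides, and we match them arbitrarily. This defines $h$.

Put $\vec d'=h(\vec d'_1)$. By Lemma \ref{lem.loc}, applied to $\delta_f$ and $\gamma^i_{ef}$, the triple $(\pi,f,\vec d')$ is a step from $C$. As $h$ sends $\vec r(C_1)\vec a^{\pi_1}$ to $\vec r(C)\vec a^\pi$, it has the same $J'$ and $\lambda$ as the given step. As $h$ covers $n$ levels below $\pi_1$, its result has mode $\mu'$.
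\end{proof}

\begin{lemma}[Redundancy]\label{lem.redundant}
Let $C'=(\T,\pi,f,\vec d',J')$ be the result of an $i$-step from $C$ through $v$. Then all but at most $k$ children of $\pi$ are clean in $C'$, and $C'$ is faithful.
\end{lemma}
\begin{proof}
Let $j\notin J'$. If $d'_j$ is idle, it occurs nowhere in $\T$. If it is born at the root, then, not being an entry of $\vec r(C)$, it equals some $d_l$ with $l\notin J$. Since $v$ is clean, it does not occur in the subtree at $\pi$. It cannot be born at $\pi$, since it is not an entry of $\vec a^\pi$. If it is born at any other node, it occurs in the subtree of at most one child of $\pi$. This proves the first assertion.

Let a ground formula $\hK_{i'}\phi$ hold at $s(C')$ in $\T\otimes\U$. Let $F$ be the set of children of $\pi$ over which it has a witness. It suffices to show that $F$ is infinite. Suppose it is finite. Choose a nullary symbol $z$ outside $\Sigma$ and $\phi$, and reinterpret it in $\T$, $\hT$ and $\T^0$ to hold exactly on $F$. This does not change the frames of their updates. Then
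\[\psi:=\hK_{i'}\phi\land\K_{i'}(\phi\to z)\]
holds at $s(C')$ in $\T\otimes\U$, and by Lemma \ref{lem.inv} also in $\hT\otimes\U$. So $\hK_i\psi$ holds at $(\epsilon,e,\vec d)$ in $\hT\otimes\U$, and by Lemma \ref{lem.inv} again in $\T^0\otimes\U$.

Hence $\psi$ holds at some world $s$ of $\T^0\otimes\U$, lying over a node $\nu$. Take a witness for $\hK_{i'}\phi$ at $s$, lying over $\nu(i',v',p)$. Choose $p'$ with $\nu(i',v',p')\notin F$. Exchange the subtrees at these two nodes, and fix all other nodes and \emph{all objects}. Apart from $z$, this is an automorphism of $\T^0$. It therefore induces, apart from $z$, an automorphism of $\T^0\otimes\U$ that fixes $s$. The image of the witness is an $i'$-successor of $s$ satisfying $\phi\land\neg z$. This contradicts $\psi$.
\end{proof}

\subsection{The guarded event model}

We define $\G$ with $k+2m$ parameters. Each event type $g$ has a mode, an input length $l_g\le k+m$, a formula $\psi_g$, and a selection $\out_g$ from its parameters. Split the parameters of $g$ into blocks $\vec u_{\rm in}$, $\vec u_{\rm nm}$, $\vec u_{\rm pad}$, the first two of lengths $l_g$ and $m$. There are two kinds of event types.
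\begin{itemize}
\item Each triple $g=(e,\{1,\dots,k\},\tau)$, with $\tau$ an $n$-type for $k$-tuples, is an event type and is its own mode. These form $G_e$. Put $l_g=k$ and $\out_g(\vec u)=\vec u_{\rm in}\vec u_{\rm nm}$. Let $\psi_g(\vec x)$ be the conjunction of $\chi_\tau(\vec x)$ and a static equivalent of $\neg[\U,e(\vec x)]\bot$.
\item Each record $g=(\mu,i,\tau,\lambda,\mu')$ is an event type, with mode $\mu'$. Put $l_g=|J|+m$, where $J$ is taken from $\mu$. Put $\psi_g=\chi_\tau$ and $\out_g(\vec u)=\out_\lambda(\vec u_{\rm in}\vec u_{\rm nm})$.
\end{itemize}
In both cases, $\Pos_g$ is $\Pos_e$ for the first component $e$ of the mode of $g$, and
\[\Pre_g:=\psi_g(\vec u_{\rm in})\land\vec u_{\rm nm}\approx\vec a\land\vec u_{\rm pad}\approx a_1\cdots a_1.\]
If $g'$ is a record whose first two components are the mode of $g$ and the agent $i$, let $\theta^i_{gg'}$ be $\vec u'_{\rm in}\approx\out_g(\vec u)$. Otherwise let it be $\bot$. Every parameter of a successor event is copied or named, so $\G$ is guarded. Let $\vec b$ be $\vec a$ followed by $m$ copies of $a_1$.

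\begin{definition}[Matching]
Let $s=(w,g,\vec c)$ be a world of $\M\otimes\G$, and put $\vec r=\out_g(\vec c)$. Let $C=(\N,w^+,e,\vec d,J)$ be a configuration whose mode is that of $g$. An $i$-successor $v$ of $w$ and a clean $i$-successor $v^+$ of $w^+$ are \emph{$i$-partners} if $(\M,v,\vec r)\sim(\N,v^+,\vec r(C))$. We say that $s$ \emph{matches} $C$ if:
\begin{enumerate}
\item $C$ is faithful;
\item $w$ and $w^+$ satisfy the same ground atoms;
\item for each $i$, every $i$-successor of $w$ and every clean $i$-successor of $w^+$ has an $i$-partner.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem.step}
Let $s$ match $C$, and let $v,v^+$ be $i$-partners. Suppose an $i$-step from $C$ through $v^+$ has record $g'$ and result $C'$. Then $s'=(v,g',\vec r\,\vec a^v a_1^v\cdots a_1^v)$ is an $i$-successor of $s$, and it matches $C'$.
\end{lemma}
\begin{proof}
Partners have the same $n$-type over their registers. So the precondition of $g'$ holds, and $s'$ is an $i$-successor of $s$. The mode of $g'$ is $\mu(C')$, and $C'$ is faithful by Lemma \ref{lem.redundant}.

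Let $\pi$ be the node of $C'$. By (\ref{eq.unr}) we have $(\M,v,\vec r)\sim(\T,\pi,\vec r(C))$, which gives condition 2. It also gives, for each agent and in both directions, a correspondence between successors $v'$ of $v$ and children $\pi'$ of $\pi$ such that
\[(\M,v',\vec r\,\vec a^v)\sim(\T,\pi',\vec r(C)\vec a^\pi).\]
By (\ref{eq.unr}), this remains true when the last index of $\pi'$ is changed. So, given $v'$, Lemma \ref{lem.redundant} lets us choose $\pi'$ clean. Applying the selection $\out_\lambda$ of $g'$ to both tuples gives condition 3.
\end{proof}

\begin{lemma}\label{lem.ground}
If $s$ matches $C$, then $s$ in $\M\otimes\G$ and $s(C)$ in $\N\otimes\U$ satisfy the same ground formulas.
\end{lemma}
\begin{proof}
We use induction on the formula, for all matching pairs at once. For atoms, use condition 2 and $\Pos_g=\Pos_e$. The Boolean cases are immediate. Consider $\hK_i\phi$, and let $\hT$ be the padded unravelling for $C$.

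Suppose an $i$-successor $s'$ of $s$ satisfies $\phi$. It lies over some $v$, and its event type is a record $g'=(\mu(C),i,\tau,\lambda,\mu')$. The definition of $\G$ forces its parameters to be those in Lemma \ref{lem.step}, and forces $\tp_n(\M,v,\vec r)=\tau$. Take an $i$-partner $v^+$ of $v$. By Lemma \ref{lem.transfer}, some step from $C$ through $v^+$ has record $g'$. By Lemma \ref{lem.step}, $s'$ matches its result $C'$. So $s(C')$ satisfies $\phi$ by the induction hypothesis. Hence $(\epsilon,e,\vec d)$ satisfies $\hK_i\phi$ in $\hT\otimes\U$, and so does $s(C)$ by Lemma \ref{lem.inv}.

Conversely, suppose $s(C)$ satisfies $\hK_i\phi$. Since $C$ is faithful, there is a witness over a clean $v^+$. Temporarily reinterpret a nullary $z$ outside $\Sigma$ and $\phi$, so that it holds in $\N$ exactly at $v^+$, and in $\hT$ exactly at the nodes $\nu$ with $\bar\nu=v^+$. The bisimilarities (\ref{eq.unr}) persist. By Lemma \ref{lem.inv}, $(\epsilon,e,\vec d)$ satisfies $\hK_i(z\land\phi)$ in $\hT\otimes\U$. Now restore $z$, on which neither $\U$ nor $\phi$ depends. We have found an $i$-step through $v^+$ whose result $C'$ satisfies $\phi$ at $s(C')$. Take an $i$-partner of $v^+$. Lemma \ref{lem.step} gives an $i$-successor of $s$ that matches $C'$, and it satisfies $\phi$ by the induction hypothesis.
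\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
We return to the language with all names. Both sides of (\ref{eq.main}) are equivalent to \BELAS{} formulas. By Lemma \ref{lem.fmp}, it suffices to compare them at $\M,w,\sigma$ where $W$ and $D$ are finite. Put $\vec d=\sigma(\vec x)$.

If $\delta_e(w,\vec d)$ fails, both sides are true. Otherwise there is exactly one $g\in G_e$ such that $s=(w,g,\vec d\,\vec b^w)$ is a world of $\M\otimes\G$. We must show that $s$ and $(w,e,\vec d)$ agree on $\phi$ under $\sigma$.

Choose nullary symbols $z_v$, for $v\in W$, and unary symbols $Q_c$, for $c\in D$, that do not occur in $\U$, $\G$ or $\phi$. We may assume that $z_v$ holds exactly at $v$ and that $Q_c$ has extension $\{c\}$ everywhere. After discarding the names outside $\vec a$, the world $s$ matches $(\M,w,e,\vec d,\{1,\dots,k\})$, each successor being its own partner. By Lemma \ref{lem.ground}, $s$ and $(w,e,\vec d)$ agree on all ground formulas with names among $\vec a$.

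It remains to express $\phi$ by such a formula. A \emph{description} is a pair $o=(v,\vec c)\in W\times D^m$. Put $\beta_o=z_v\land\bigwedge_jQ_{c_j}a_j$. Each world of either updated model satisfies exactly one $\beta_o$. Its description determines the extensions of all predicates and the values of all names there, since names outside $\vec a$ are not moved. Define $\psi^\sigma$ for all \BELAS{} formulas $\psi$ and all $\sigma$ as follows. For an atom, take the disjunction of the $\beta_o$ whose description makes it true under $\sigma$. Let the translation commute with $\neg$, $\land$ and $\K_i$. Finally put
\[([x:=t]\psi)^\sigma=\bigvee_o\bigl(\beta_o\land\psi^{\sigma[x\mapsto\sigma_o(t)]}\bigr),\]
where $\sigma_o(t)$ is the value of $t$ determined by $o$ and $\sigma$. By induction, $\psi^\sigma$ is ground, uses only the names $\vec a$, and in both updated models holds exactly where $\psi$ holds under $\sigma$. Taking $\psi=\phi$ completes the proof.
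\end{proof}

\section{Parameters are needed}\label{sec.sep}

In this section there are at least two agents. A private announcement of a value that goes entirely unnoticed can be modeled in \DELAS: store the value, and let the outsider consider only a trivial event possible. The suspicion of \cite{CTW} is correct as soon as the outsider knows that the announcement takes place.

\begin{proposition}\label{prop.priv}
For each $n\ge1$ there are a finite epistemic model $\M_n$ and a \BELAS{} sentence $\phi_n$ with the following property. The sentence is true throughout $\M_n\otimes\mathcal P$. It is false throughout the product of $\M_n$ with any event model of \cite{CTW} that has fewer than $\sqrt n$ events, under any assignment, and with or without factual change.
\end{proposition}
\begin{proof}
Let $W=D=\{1,\dots,n\}$, with universal relations, and let every name denote $w$ at $w$. Put $\kappa=[y:=a]\K_1(y\approx a)\land\hK_1\top$, and let $\phi_n$ be
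\[\hK_2\bigl(\kappa\land[x_1:=a]\,\hK_2\bigl(\kappa\land[x_2:=a]\cdots\hK_2\bigl(\kappa\land[x_n:=a]\textstyle\bigwedge_{j<l}x_j\not\approx x_l\bigr)\cdots\bigr)\bigr).\]
After $\mathcal P$, the relation of agent 1 is the identity and that of agent 2 is universal. So $\phi_n$ holds everywhere.

Suppose $\phi_n$ holds somewhere in a product with fewer than $\sqrt n$ events. There $a$ still denotes $w$ over $w$. So for every $w$, some world $(w,e_w)$ satisfies $\kappa$. It has a $1$-successor, which must be of the form $(w,f_w)$. By counting, there are $w\ne v$ with $(e_w,f_w)=(e_v,f_v)$. Then $(v,f_v)$ is a $1$-successor of $(w,e_w)$, contradicting $\kappa$.
\end{proof}

The proof makes no assumption about the preconditions. It therefore also excludes any fixed finite sequence of assignments and finite event models.

\begin{proposition}\label{prop.hier}
Let $k\ge1$. For each $n\ge2$ there is an epistemic model $\M$ with $n^k$ worlds and $n$ objects, and a \BELAS{} sentence that holds at all worlds of type $e$ in $\M\otimes\mathcal D_k$ and has no model with fewer than $n^k(n^k-1)$ worlds.

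Consequently, over finite epistemic models, $\mathcal D_k$ cannot be simulated up to agreement on sentences by a first-order update with fewer than $k$ parameters. Nor can it be simulated by any operation that multiplies the number of worlds by at most a constant.
\end{proposition}
\begin{proof}
Let $D=\{1,\dots,n\}$ and $W=D^k$, with universal relations and $\vec a^w=w$. For $w\in W$ write $\vec x_w$ for $x_{w_1}\dots x_{w_k}$. For $w\neq v$ put
\[\beta_{wv}=\vec a\approx\vec x_w\land\K_2\neg(\vec a\approx\vec x_v)\land\bigwedge_{v'\ne v}\hK_2(\vec a\approx\vec x_{v'}).\]
The sentence is
\[\hK_2[x_1:=a_1]\cdots\hK_2[x_n:=a_1]\Bigl(\bigwedge_{j<l}x_j\not\approx x_l\land\bigwedge_{w\ne v}\hK_2\hK_1\beta_{wv}\Bigr).\]
The worlds $(v,e,v)$ form one class for agent 2. Moving within it, we can give each $x_j$ the value $j$. From $(v,e,v)$, agent 1 reaches $(w,f,v)$. The class of this world for agent 2 is $\{(v',f,v):v'\ne v\}$, so it satisfies $\beta_{wv}$. Thus the sentence holds as claimed.

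In any model, the formulas $\beta_{wv}$ are pairwise incompatible when the $x_j$ have distinct values. This gives the lower bound. An update with $c$ types and $l<k$ parameters produces at most $cn^{k+l}$ worlds from $\M$, which is too few for large $n$. The same holds for an operation that produces at most $cn^k$ worlds.
\end{proof}

In particular, the guarded epistemic event model $\mathcal D_1$ is not simulated by any one data-exchange event of \cite{BS26}, or by any one finite action model of \cite{LAR}.

\section{Future directions}\label{sec.fut}

The completeness theorem of \cite{CTW} extends to all parameterized event models. Among first-order updates on arbitrary models, its reduction extends precisely to those equivalent to guarded ones. The following questions remain open here.
\begin{itemize}
\item We have not proved Theorem \ref{thm.main} for eliminability over epistemic models alone, since our unravellings leave that class. There, $\K_i[y:=a]\K_i$ quantifies over all the values of $a$ that agent $i$ considers possible. This suggests that a weaker notion of guardedness is needed.
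\item Eliminability was required for every event type, as it is when a whole dynamic language is reduced. Does the theorem hold for one designated type if only its modalities can be eliminated?
\item We kept the factual changes of \cite{CTW}. It would be useful to have a characterization that also allows definable changes to predicates, and function symbols.
\end{itemize}

\end{document}
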